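# Deterministic Computation of Negative Curvature Directions by Graded Conjugate Gradients in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of negative curvature directions when the Hessian matrix is available only through products with vectors. The low-storage procedure of De Leone, Fasano, Roma and Sergeyev has a second-order guarantee provided that the Krylov subspace of the gradient is the whole space. The usual ways of dropping this hypothesis are to randomize, to store a basis, or to restart $n$ times. We show that, in exact real arithmetic, none of them is needed: it suffices to run the conjugate gradient (CG) method from the vector of all ones, after a geometric diagonal scaling.

Given a symmetric matrix $A$ of order $n$, a bound on its norm and $\varepsilon>0$, the method either finds a unit direction of curvature at most $-\varepsilon/2$ or proves that $\lambda_{\min}[A]>-\varepsilon$. It uses four vectors and at most $n$ products, and no deterministic method can guarantee fewer products. Along any bounded sequence of iterates, we obtain directions satisfying the Moré–Sorensen conditions. The cost per iterate is at most $n+1$ products if the Hessians at limit points are nonsingular, and $n$ times an arbitrarily slowly growing factor in general. The proof rests on a sharp characterization of the scalings that prevent early termination of CG. Their condition numbers are exponential in $n$, and we make no claim about fixed-precision arithmetic.

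## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f\in C^2(\mathbb R^n)$ is nonconvex and $n$ is too large for the Hessian to be stored. Since the work of McCormick [2] and Moré and Sorensen [3], convergence to second-order critical points has been obtained with directions whose curvature reflects the smallest eigenvalue of the Hessian.

Truncated Newton methods extract such directions from the Krylov process that solves Newton's equation. The Lanczos vectors are stored in [4] and regenerated in [5]. Fasano and Roma [6] avoid both costs. De Leone, Fasano, Roma and Sergeyev [1, Proposition 5.1] reduce the additional storage to two vectors, using the numeral grossone to handle a zero pivot. Later procedures use SYMMBK [7] or MINRES [8,9]. All these constructions work in the Krylov subspace of the gradient. The guarantee in [1] assumes that $n$ inner iterations are performed, so that this subspace is $\mathbb R^n$, and that the Hessians at limit points are nonsingular. The first assumption fails, for instance, whenever the Hessian has a multiple eigenvalue.

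To compare the known remedies, we use the following task, which is the *minimum eigenvalue oracle* of Royer, O'Neill and Wright [15]. Given a symmetric $A$ with $\|A\|\le L$, and $0<\varepsilon\le L$,

$$
\text{find } d \text{ with } \|d\|=1,\ d^TAd\le-\varepsilon/2,\quad\text{or certify that }\lambda_{\min}[A]\ge-\varepsilon. \tag{1}
$$

There are three standard approaches. One can factorize $A$ [3,10], or continue the Krylov process in the complement of the subspace already explored [11,12]. One can restart an iterative method from every coordinate vector (cf. the deterministic power method in [13]). Finally, one can start from a random vector [14,15]; see also [16]. Table 1 lists the costs.

**Table 1** Worst-case cost of task (1) in exact arithmetic

| Approach | Products with $A$ | Stored vectors | Guarantee |
|---|---|---|---|
| Factorization, continued Lanczos or CG | $n$ | $\Theta(n)$ | deterministic |
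| Restart from each coordinate vector | $n\min\{n,O(\sqrt{L/\varepsilon}\log(nL/\varepsilon))\}$ | $O(1)$ | deterministic |
| CG from a random vector | $\min\{n,O(\sqrt{L/\varepsilon}\log(n/\delta))\}$ | $O(1)$ | probability $1-\delta$ |
| This paper | $n$ | $4$ | deterministic |

To our knowledge, ours is the first deterministic method for (1) that combines $O(n)$ products, $O(n^2)$ further arithmetic operations and a fixed number of vectors. With respect to [1], the improvements are the following:

- The hypothesis that $n$ iterations are performed is removed. Under the nonsingularity hypothesis of [1], at most $n+1$ products per iterate suffice, and no problem constant has to be known (Proposition 5.2).
- No vector is stored beyond the four used by ordinary CG, and zero pivots need no special treatment.
- Nonsingularity can be removed too. Any fixed fraction of the smallest eigenvalue is attained, whenever that eigenvalue is at most $-\varepsilon$, with $O(n\log(2+\log(L/\varepsilon)))$ products (Proposition 5.3 and Corollary 5.1).

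Like the guarantee in [1], these results concern exact arithmetic, and storage is counted in real numbers. Unlike the procedure in [1], ours returns the Newton direction only when the matrix, possibly shifted, is positive definite. Randomized methods remain cheaper when $n$ is much larger than $\sqrt{L/\varepsilon}\log n$.

Several ingredients are classical. Fisher and Fuller [17] and Ballantine [18] showed that diagonal scaling can produce simple eigenvalues. For positive definite matrices, a quantitative version follows from Ostrowski's theorem [19]. Random diagonal scalings serve a related purpose in black-box linear algebra [20]. The recurrences are those of Hestenes and Stiefel [21], and curvature tests with a positive margin appear in [22,15]. Our contribution is to show that one explicit scaling and one explicit starting vector work for all positive definite matrices of bounded condition number, and that the margin extends this guarantee to indefinite matrices.

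Section 2 recalls the conditions required of negative curvature directions. Section 3 describes the algorithm, and Sect. 4 proves the matrix results behind it. Section 5 contains the main results. Section 6 discusses worst-case cost and limitations, and Sect. 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of all ones, and $\kappa(B)$ for the condition number of $B\succ0$. A vector $v$ is *cyclic* for a matrix $G$ if no proper $G$-invariant subspace contains $v$. For symmetric $G$, this holds if and only if no eigenvector of $G$ is orthogonal to $v$.

## 2 Negative Curvature Directions and the Hypothesis of $n$ Iterations

For a sequence of iterates $\{x_j\}$, let $g_j=\nabla f(x_j)$ and $H_j=\nabla^2f(x_j)$. The requirement adopted in [1], following [3], is as follows.

**Assumption 2.1** The sequence $\{d_j\}$ is bounded, and

(a) $g_j^Td_j\le0$ and $d_j^TH_jd_j\le0$ for every $j$;

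(b) $d_j^TH_jd_j\to0$ implies $\min\{0,\lambda_{\min}[H_j]\}\to0$.

Directions taken from the Krylov subspace of $g_j$ cannot always meet this requirement. Let

$$
f(x)=\tfrac14\big((x^{(1)})^2-1\big)^2+\tfrac12\sum_{i=2}^n(x^{(i)})^2 .
$$

Its level sets are compact and its Hessian is nonsingular at every stationary point. On the hyperplane $x^{(1)}=0$ the Hessian is $\operatorname{diag}(-1,1,\dots,1)$, and the Krylov subspace of the gradient lies in that hyperplane. A method that starts there and uses only such directions never sees negative curvature. The only stationary point it can approach is the saddle point $0$. Thus the hypothesis of $n$ iterations does not follow from the other hypotheses in [1].

## 3 The Graded Conjugate Gradient Method

Let $A\in\mathbb R^{n\times n}$ be symmetric and $b\in\mathbb R^n$. The method has a shift $\sigma\in\mathbb R$, a margin $\alpha>0$ and a grading ratio $\omega>1$. Set

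$$
B=A+\sigma I,\qquad D=\operatorname{diag}(\omega^{-1},\omega^{-2},\dots,\omega^{-n}).
$$

Algorithm $\mathrm{CG}_\omega$ in Table 2 is CG for the matrix $DBD$ with initial residual $\mathbf 1$, with the directions expressed in the original variables. The vector $b$ does not influence the directions.

**Table 2** The algorithm $\mathrm{CG}_\omega$

> **Data:** Set $r_0=\mathbf 1$, $p_0=Dr_0$, $z_0=0$.
>
> **Step $k$** ($k=0,1,\dots$):
>
> 1. Compute $q_k=Ap_k+\sigma p_k$ and $\delta_k=p_k^Tq_k$.
> 2. If $\delta_k\le\alpha\|p_k\|^2$, return $p=p_k$ (exit LOW).
> 3. Set $z_{k+1}=z_k+(b^Tp_k/\delta_k)\,p_k$. If $k=n-1$, return $s=z_n$ (exit DEF).
> 4. Set $r_{k+1}=r_k-(\|r_k\|^2/\delta_k)\,Dq_k$. If $r_{k+1}=0$, stop (exit FAIL).
> 5. Set $p_{k+1}=Dr_{k+1}+(\|r_{k+1}\|^2/\|r_k\|^2)\,p_k$.

Each step takes one product with $A$ and $O(n)$ other operations. The entries of $D$ are generated as needed. The working storage is therefore the four vectors $r,p,q,z$ and a fixed number of scalars.

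The next facts are standard [21]. We include the proof because $B$ may be indefinite.

**Lemma 3.1** *The directions $p_k$ generated by $\mathrm{CG}_\omega$ are nonzero, and $p_k^TBp_i=0$ for $i<k$. Moreover:*

(i) *at exit DEF, $B\succ0$ and $Bs=b$;*

(ii) *if exit FAIL occurs with $r_m=0$, then $1\le m<n$, and $\operatorname{span}\{D^{-1}p_0,\dots,D^{-1}p_{m-1}\}$ contains $\mathbf 1$ and is invariant under $DBD$.*

*Proof* Put $G=DBD$ and $u_k=D^{-1}p_k$. Whenever $r_{k+1}$ is computed, put $a_k=\|r_k\|^2/\delta_k>0$. The recurrences give

$$
u_k=\|r_k\|^2\sum_{i=0}^k\frac{r_i}{\|r_i\|^2},\qquad a_kGu_k=r_k-r_{k+1}. \tag{2}
$$

In particular, $u_0,\dots,u_k$ and $r_0,\dots,r_k$ have the same span.

Suppose inductively that the nonzero vectors $r_0,\dots,r_k$ are mutually orthogonal. Then $u_k^Tr_i=\|r_k\|^2$ for all $i\le k$. Hence $u_k\neq0$ and, by (2), $p_k^TBp_i=u_k^TGu_i=0$ for $i<k$. It follows that

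$$
r_{k+1}^Tu_i=r_k^Tu_i-a_ku_k^TGu_i=0,\qquad i\le k.
$$

Indeed, both terms vanish for $i<k$, and both equal $\|r_k\|^2$ for $i=k$. This completes the induction.

At exit DEF, the square matrix $P=(p_0\ \cdots\ p_{n-1})$ satisfies $P^TBP=\operatorname{diag}(\delta_0,\dots,\delta_{n-1})\succ0$. So $P$ is nonsingular, $B\succ0$ and $B^{-1}=\sum_kp_kp_k^T/\delta_k$, which proves (i). Item (ii) follows from (2) and $u_0=\mathbf 1$. $\square$

It remains to exclude exit FAIL.

## 4 The Cyclic Vectors We Need

We begin with an inequality for vectors orthogonal to $\mathbf 1$.

**Lemma 4.1** *Let $\omega>1$, and let $t_1,\dots,t_n>0$ satisfy $t_{i+1}\ge\omega^2t_i$ for $i<n$. If $\sum_iy_i=0$, then*

$$
\sum_{i=1}^n\Big(t_i+\frac1{t_i}\Big)y_i^2\ \ge\ \Big(\omega+\frac1\omega\Big)\sum_{i=1}^ny_i^2 .
$$

*Proof* Put

$$
\varphi_i=t_i+\frac1{t_i}-\omega-\frac1\omega=\frac{(t_i/\omega-1)(\omega t_i-1)}{t_i}.
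$$

We must show that $\sum_i\varphi_iy_i^2\ge0$. The open intervals $J_i=(t_i/\omega,\ \omega t_i)$ are disjoint, and $\varphi_i<0$ exactly when $1\in J_i$. If no interval contains $1$, there is nothing to prove.

Suppose $1\in J_k$. Then $\varphi_i>0$ for $i\ne k$, and direct integration gives

$$
\int_{J_i}\frac{d\xi}{(\xi-1)^2}=\frac{\omega-\omega^{-1}}{\varphi_i}\quad(i\ne k),\qquad
\int_{\mathbb R\setminus J_k}\frac{d\xi}{(\xi-1)^2}=\frac{\omega-\omega^{-1}}{|\varphi_k|}.
$$

Since the intervals are disjoint, $\sum_{i\ne k}1/\varphi_i\le1/|\varphi_k|$. By the Cauchy–Schwarz inequality,

$$
y_k^2=\Big(\sum_{i\ne k}y_i\Big)^2\le\Big(\sum_{i\ne k}\frac1{\varphi_i}\Big)\sum_{i\ne k}\varphi_iy_i^2\le\frac1{|\varphi_k|}\sum_{i\ne k}\varphi_iy_i^2 .
$$

This is the required inequality. $\square$

We can now characterize the scalings that force CG to perform $n$ steps on all positive definite matrices of bounded condition number.

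**Proposition 4.1** *Let $\omega>1$, and let $C\in\mathbb R^{n\times n}$ have singular values $c_1\ge\dots\ge c_n>0$. The following are equivalent:*

(i) *there is one vector that is cyclic for $C^TBC$ for every $B\succ0$ with $\kappa(B)<\omega^2$;*

(ii) *$c_i\ge\omega\,c_{i+1}$ for $i=1,\dots,n-1$.*

*If* (ii) *holds and $C=\operatorname{diag}(c_1,\dots,c_n)$, then $\mathbf 1$ is such a vector.*

*Proof* The class of matrices $B$ is invariant under orthogonal similarity. By the singular value decomposition, we may therefore assume $C=\operatorname{diag}(c_1,\dots,c_n)$.

Suppose $c_i<\omega c_{i+1}$ for some $i$. Let $B$ be the identity with its $(i+1)$th diagonal entry replaced by $(c_i/c_{i+1})^2$. Then $\kappa(B)<\omega^2$, and $c_i^2$ is a multiple eigenvalue of $CBC$. This matrix has no cyclic vector, so (i) fails.

Now assume (ii). Let $B\succ0$ have extreme eigenvalues $\lambda_-\le\lambda_+$, and suppose that $\mathbf 1$ is not cyclic for $CBC$. Then there are $y\ne0$ and $\lambda>0$ with

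$$
CBCy=\lambda y,\qquad\mathbf 1^Ty=0 .
$$

Put $u=Cy$, so that $Bu=\lambda C^{-1}y$ and $u^TBu=\lambda\|y\|^2$. As in the usual proof of the Kantorovich inequality, we use $u^T(B-\lambda_-I)(\lambda_+I-B)u\ge0$. This reads

$$
\lambda^2\|C^{-1}y\|^2+\lambda_-\lambda_+\|Cy\|^2\le(\lambda_-+\lambda_+)\,\lambda\|y\|^2 .
$$

Divide by $\lambda\sqrt{\lambda_-\lambda_+}$ and set $t_i=\lambda/(c_i^2\sqrt{\lambda_-\lambda_+})$. We obtain

$$
\sum_{i=1}^n\Big(t_i+\frac1{t_i}\Big)y_i^2\le\Big(\sqrt{\kappa(B)}+\frac1{\sqrt{\kappa(B)}}\Big)\|y\|^2 .
$$

By (ii), $t_{i+1}\ge\omega^2t_i$, so Lemma 4.1 bounds the left side from below by $(\omega+1/\omega)\|y\|^2$. The function $t+1/t$ is strictly increasing on $[1,\infty)$. Hence $\kappa(B)\ge\omega^2$, which proves (i) with the vector $\mathbf 1$. $\square$

To apply this result to an indefinite matrix, we alter the matrix outside the subspace that the algorithm has explored. The altered matrix is used only in the analysis.

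**Lemma 4.2** *Let $B$ be symmetric with $\|B\|\le\beta$. Let $V$ be a subspace such that $v^TBv\ge\mu\|v\|^2$ for all $v\in V$, where $\mu>0$. Then there is $B'\succ0$ with $B'v=Bv$ for all $v\in V$ and*

$$
\kappa(B')\le(1+2\beta/\mu)^2 .
$$

*Proof* Let $\Pi$ be the orthogonal projector onto $V^\perp$, and set

$$
B'=B+\tau\Pi,\qquad\tau=\beta+\frac{2\beta^2}{\mu}+\frac\mu2 .
$$

Then $B'$ and $B$ agree on $V$. For $v\in V$ and $w\in V^\perp$,

$$
(v+w)^TB'(v+w)\ge\mu\|v\|^2-2\beta\|v\|\|w\|+(\tau-\beta)\|w\|^2\ge\frac\mu2\big(\|v\|^2+\|w\|^2\big),
$$

because $2\beta\|v\|\|w\|\le(\mu/2)\|v\|^2+(2\beta^2/\mu)\|w\|^2$. Finally, $\|B'\|\le\beta+\tau=(\mu/2)(1+2\beta/\mu)^2$. $\square$

## 5 Our Proposal: Computing the Directions

Our main result needs no assumption on the signs or multiplicities of the eigenvalues.

**Proposition 5.1** *Let $A$ be symmetric, $b\in\mathbb R^n$, $\sigma\in\mathbb R$ and $\alpha,\beta>0$. Suppose that*

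$$
\|A+\sigma I\|\le\beta,\qquad\omega\ge1+\frac{2n\beta}{\alpha}. \tag{3}
$$

*Then, in exact arithmetic, $\mathrm{CG}_\omega$ ends in one of two ways:*

- *at exit LOW, with $p\ne0$ and $p^TAp\le(\alpha-\sigma)\|p\|^2$;*
- *at exit DEF, in which case $\lambda_{\min}[A]>-\sigma$ and $(A+\sigma I)s=b$.*

*It uses at most $n$ products with $A$, $O(n^2)$ other operations and four working vectors.*

*Proof* By Table 2 and Lemma 3.1, we only have to exclude exit FAIL. Suppose it occurs with $r_m=0$, where $1\le m<n$. Let $V=\operatorname{span}\{p_0,\dots,p_{m-1}\}$. These directions are $B$-conjugate and satisfy $\delta_k>\alpha\|p_k\|^2$. Thus, for $v=\sum_{k<m}\xi_kp_k$,

$$
\|v\|^2\le m\sum_{k<m}\xi_k^2\|p_k\|^2\le\frac m\alpha\sum_{k<m}\xi_k^2\delta_k=\frac m\alpha\,v^TBv .
$$

Lemma 4.2, with $\mu=\alpha/m$, gives a matrix $B'\succ0$ that agrees with $B$ on $V$ and satisfies

$$
\kappa(B')\le(1+2m\beta/\alpha)^2<\omega^2 .
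$$

The matrices $DB'D$ and $DBD$ agree on $D^{-1}V$. By Lemma 3.1(ii), $D^{-1}V$ is therefore a proper invariant subspace of $DB'D$ containing $\mathbf 1$. This contradicts Proposition 4.1 with $C=D$. $\square$

The choice $\sigma=\varepsilon$, $\alpha=\varepsilon/2$, $\beta=L+\varepsilon$ solves task (1), and justifies the last row of Table 1. If no bound $L$ is known, the Frobenius norm of $A$ provides one at the cost of $n$ more products.

### 5.1 Coupling $\mathrm{CG}_\omega$ with a Planar Minimization

We first keep the nonsingularity hypothesis of [1]. At iterate $x_j$, $j\ge1$, run $\mathrm{CG}_\omega$ with

$$
A=H_j,\qquad b=-g_j,\qquad\sigma=0,\qquad\alpha=1/j,\qquad\omega=1+2nj^2 . \tag{4}
$$

At exit LOW, compute a unit vector $v$ minimizing $v^TH_jv$ over $\operatorname{span}\{p,H_jp\}$. If the minimum is negative, set $d_j=\pm v$, with the sign chosen so that $g_j^Td_j\le0$. In all other cases, including the other two exits, set $d_j=0$.

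**Proposition 5.2** *Let $f\in C^2(\mathbb R^n)$, and let $\{x_j\}$ be a bounded sequence such that $\nabla^2f$ is nonsingular at each limit point. In exact arithmetic, the directions defined above satisfy Assumption 2.1. Each requires at most $n+1$ Hessian–vector products and four working vectors. Moreover, there is $c>0$ such that, for all sufficiently large $j$,*

$$
d_j^TH_jd_j\le c\,\min\{0,\lambda_{\min}[H_j]\}, \tag{5}
$$

*and the same run returns the Newton direction $-H_j^{-1}g_j$ whenever $H_j\succ0$.*

*Proof* We have $\|d_j\|\le1$, and condition (a) holds by construction. At exit LOW the vectors $p$ and $q=H_jp$ are available. The planar minimization needs only the further product $H_jq$, which can overwrite $r$. This proves the cost bounds.

Let $L=\sup_j\|H_j\|<\infty$. There are $\bar\lambda\in(0,L]$ and $j_0$ such that all eigenvalues of $H_j$ have modulus at least $\bar\lambda$ for $j\ge j_0$. Otherwise a subsequence of $\{x_j\}$ would converge to a point with singular Hessian. Let

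$$
j\ge\max\{j_0,\ L,\ 2L/\bar\lambda^2\}.
$$

Then (4) satisfies (3) with $\beta=j$, and $\alpha\le\bar\lambda^2/(2L)<\bar\lambda$. There are two cases.

(I) If $H_j\succ0$, exit LOW is impossible because $\lambda_{\min}[H_j]>\alpha$. By Proposition 5.1 the run ends at exit DEF with the Newton direction, and (5) holds with $d_j=0$.

(II) If $\lambda_{\min}[H_j]<0$, the run ends at exit LOW. Normalize $p$ and put $w=p-H_jp/L$. Then $\|w\|\le2$ and

$$
w^TH_jw=p^TH_jp-\frac{2\|H_jp\|^2}{L}+\frac{(H_jp)^TH_j(H_jp)}{L^2}
\le\alpha-\frac{\|H_jp\|^2}{L}\le-\frac{\bar\lambda^2}{2L}.
$$

Since $w\in\operatorname{span}\{p,H_jp\}$, we obtain

$$
d_j^TH_jd_j\le-\frac{\bar\lambda^2}{8L}\le\frac{\bar\lambda^2}{8L^2}\,\lambda_{\min}[H_j].
$$

Thus (5) holds with $c=\bar\lambda^2/(8L^2)$, and it implies condition (b). $\square$

### 5.2 Removing the Nonsingularity Hypothesis

For arbitrary Hessians we use bisection on the shift, with $\mathrm{CG}_\omega$ in the role usually played by an attempted Cholesky factorization.

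**Proposition 5.3** *Let $A$ be symmetric, and let $L\ge\|A\|$, $0<\varepsilon\le L$ and $0<\eta<1$ be given. In exact arithmetic, using four working vectors and at most*

$$
n\left\lceil\log_2\Big(2+\frac2\eta\ln\frac L\varepsilon\Big)\right\rceil
$$

*products with $A$, one can deterministically either certify that $\lambda_{\min}[A]>-\varepsilon$, or find a unit vector $d$ with*

$$
d^TAd\le(1-\eta)\lambda_{\min}[A]<0 .
$$

*Proof* Let $\gamma=(1-\eta)^{-1/2}$ and $\sigma_i=\varepsilon\gamma^i$. Let $N$ be the least integer with $\sigma_N>L$. Since $\ln\gamma\ge\eta/2$, we have $N\le1+(2/\eta)\ln(L/\varepsilon)$.

To *test* an index $0\le i<N$, run $\mathrm{CG}_\omega$ with

$$
\sigma=\sigma_i,\qquad\alpha=\sigma_i(1-1/\gamma),\qquad\omega=1+4nL/\alpha .
$$

Condition (3) holds with $\beta=2L$. The test therefore either gives a unit vector of curvature at most $-\sigma_i/\gamma$, or proves that $\lambda_{\min}[A]>-\sigma_i$. No linear system is being solved, so we omit the updates of $z$ and use that array to store $d$.

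Start with $\ell=-1$ and $h=N$. While $h-\ell>1$, test $i=\lfloor(\ell+h)/2\rfloor$. At exit LOW set $\ell=i$ and $d=p/\|p\|$. At exit DEF set $h=i$. Throughout this process,

$$
\lambda_{\min}[A]>-\sigma_h,\qquad\text{and}\qquad d^TAd\le-\sigma_\ell/\gamma\ \text{ if }\ell\ge0 .
$$

After at most $\lceil\log_2(N+1)\rceil$ tests, $h=\ell+1$. If $\ell=-1$, then $\lambda_{\min}[A]>-\varepsilon$. Otherwise $d$ has negative curvature and

$$
d^TAd\le-\sigma_h/\gamma^2=-(1-\eta)\sigma_h<(1-\eta)\lambda_{\min}[A].\qquad\square
$$

**Corollary 5.1** *Let $f\in C^2(\mathbb R^n)$, let $\{x_j\}$ be any bounded sequence, and let $\theta_j\in(0,1]$ tend to zero, however slowly. In exact arithmetic, directions satisfying Assumption 2.1 can be computed deterministically with four working vectors and at most*

$$
n\Big(1+\big\lceil\log_2\big(2+4\ln(1/\theta_j)\big)\big\rceil\Big)
$$

*Hessian–vector products at iterate $x_j$.*

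*Proof* Compute the Frobenius norm $L_j$ of $H_j$ with $n$ products. If $L_j=0$, set $d_j=0$. Otherwise apply Proposition 5.3 with $L=L_j$, $\varepsilon=\theta_jL_j$ and $\eta=1/2$. Set $d_j=0$ if it returns a certificate, and $d_j=\pm d$ with $g_j^Td_j\le0$ otherwise. Boundedness and condition (a) are immediate. In every case,

$$
0\ge\min\{0,\lambda_{\min}[H_j]\}\ge2\,d_j^TH_jd_j-\theta_jL_j .
$$

Since $\{L_j\}$ is bounded, condition (b) follows. $\square$

**Observation 5.1** The construction has a counterpart in the grossone setting of [1]. Treat ① as an indeterminate larger than every real number, and take $\sigma=2\alpha=\text{①}^{-1}$ and $\omega=\text{①}^2$. The run tests the signs of finitely many rational functions of ①. It therefore follows the same branches as the real run in which ① is replaced by a sufficiently large number, and that run satisfies (3). So, for every real symmetric $A$, it ends at exit DEF if $A\succeq0$, and at exit LOW with $p^TAp<0$ otherwise. The stored entries are then rational functions, whereas the results above use only real numbers.

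## 6 Worst-Case Cost and Limitations

When a fixed accuracy is sought, one run per outer iteration is enough, without any nonsingularity assumption. The outer scheme below and its analysis are of a standard type (cf. [15]). What Proposition 5.1 adds is a deterministic second-order guarantee at this cost.

Let $\nabla^2f$ be Lipschitz continuous on $\mathbb R^n$ with constant $M>0$, let $f\ge f_{\rm low}$, and let $\|\nabla^2f\|\le L$ on $\{x:f(x)\le f(x_0)\}$. Assume that $M$ and $L$ are known. Fix $\sigma>0$ and put $\Delta=\sigma/M$. At $x_j$, run $\mathrm{CG}_\omega$ with $A=H_j$, $b=-g_j$, shift $\sigma$, $\alpha=\sigma/2$ and $\omega=1+4n(L+\sigma)/\sigma$. Then:

- at exit LOW, set $x_{j+1}=x_j+h$, where $h=\pm\Delta p/\|p\|$ and $g_j^Th\le0$;
- at exit DEF with $\|s\|>\Delta$, set $x_{j+1}=x_j+h$, where $h=\Delta s/\|s\|$;
- at exit DEF with $\|s\|\le\Delta$, stop and return $\bar x=x_j+s$.

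**Proposition 6.1** *Under these assumptions, and in exact arithmetic, the scheme stops after at most $1+12M^2(f(x_0)-f_{\rm low})/\sigma^3$ iterations, with*

$$
\|\nabla f(\bar x)\|\le\frac{3\sigma^2}{2M},\qquad\lambda_{\min}[\nabla^2f(\bar x)]\ge-2\sigma .
$$

*Each iteration uses one gradient, at most $n$ Hessian–vector products and $O(n^2)$ other operations. The total storage is $O(n)$ real numbers.*

*Proof* As long as $f(x_j)\le f(x_0)$, condition (3) holds with $\beta=L+\sigma$. At exit LOW, $g_j^Th+\frac12h^TH_jh\le-\sigma\Delta^2/4$. In the second case, write $h=ts$ with $0<t<1$, and $B=H_j+\sigma I\succ0$. Since $g_j=-Bs$,

$$
g_j^Th+\tfrac12h^TH_jh=-\Big(\frac1t-\frac12\Big)h^TBh-\frac\sigma2\Delta^2\le-\frac\sigma2\Delta^2 .
$$

In both cases, Taylor's theorem gives

$$
f(x_{j+1})-f(x_j)\le-\frac\sigma4\Delta^2+\frac M6\Delta^3=-\frac{\sigma^3}{12M^2}.
$$

So the iterates stay in the level set, and the iteration bound follows. At termination,

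$$
\|\nabla f(\bar x)\|\le\|g_j+H_js\|+\frac M2\|s\|^2\le\sigma\Delta+\frac M2\Delta^2=\frac{3\sigma^2}{2M},
$$

and $\lambda_{\min}[\nabla^2f(\bar x)]\ge\lambda_{\min}[H_j]-M\Delta\ge-2\sigma$. $\square$

Neither the number of products nor the positive margin in Proposition 5.1 can be dispensed with. Item (i) below is a standard adversary argument.

**Proposition 6.2** *Let $n\ge2$ and $\mathcal R=\{I-2ww^T:\|w\|=1\}$.*

(i) *If a deterministic procedure accesses $A$ only through products, and uses fewer than $n$ of them when $A=I$, then it gives the same output for $I$ and for some $A\in\mathcal R$.*

(ii) *For every nonsingular $C$ and every $v\ne0$, there is $A\in\mathcal R$ such that CG for $C^TAC$, with initial residual $v$, meets only positive pivots and reaches a zero residual in fewer than $n$ steps.*

*Proof* For (i), choose $w$ orthogonal to all vectors submitted when $A=I$. The procedure receives the same answers from $I-2ww^T$.

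For (ii), choose $y\ne0$ orthogonal to $v$, and put

$$
u=\frac{Cy}{\|Cy\|},\qquad u'=\frac{C^{-T}y}{\|C^{-T}y\|}.
$$

Since $u^Tu'>0$, the vector $w=(u+u')/\|u+u'\|$ is well defined. The matrix $A=I-2ww^T$ maps $u$ to $-u'$. Hence $y$ is an eigenvector of $C^TAC$ with a negative eigenvalue. By Sylvester's law of inertia, the other $n-1$ eigenvalues are positive. So $C^TAC$ is positive definite on the invariant hyperplane $y^\perp$, which contains $v$, and CG remains in this hyperplane. $\square$

Every matrix in $\mathcal R$ has norm $1$ and smallest eigenvalue $-1$. By (i), task (1) with $L=1$ and $\varepsilon<1$ requires $n$ products of any deterministic method, whatever its storage. By (ii), no fixed scaling and starting vector make Proposition 5.1 true with $\alpha=0$.

**Observation 6.1** The matrix $D$ has condition number $\omega^{n-1}$. By Proposition 4.1, this is the smallest possible value for a scaling that, with a fixed starting vector, prevents early termination for all $B\succ0$ with $\kappa(B)<\omega^2$. The wide range of magnitudes is thus intrinsic to this approach. Our storage bounds are not bounds on the number of bits, and we do not propose $\mathrm{CG}_\omega$ as a floating-point routine.

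## 7 Conclusions

In exact arithmetic, a geometric scaling and a positive curvature margin turn CG into a deterministic minimum eigenvalue oracle with four vectors and the optimal number $n$ of products. This removes the hypothesis of $n$ iterations from the main result of [1], at the cost of one more product. Bisection on the shift also removes its nonsingularity hypothesis.

Two questions remain open here. The first is whether a fixed number of such runs per iterate can ensure Assumption 2.1 for arbitrary bounded sequences. The second is how many products a deterministic method needs when both the number of vectors and the precision are limited.
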